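# A Nearly Tight Logarithmic Competitive Ratio for Edge Service Placement under Time-Varying Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server hosts $K$ of $N$ services at a time, and all requests waiting for a hosted service are delivered in parallel after exponential times. Existing guarantees for this model assume constant request rates. We ask how well latency can be controlled when demand varies arbitrarily and the delivery rates stay fixed. The benchmark is the cost of the best policy that knows all future requests, plus an allowance of one waiting request per service.

Let $L=\Theta(\log(2N/K))$. We give a deterministic online policy that is within a factor $O(L\log L)$ of this benchmark. It knows the delivery rates but nothing about demand, and it uses no extra capacity or speed. Every online policy loses a factor $\Omega(L)$, even if requests are Poisson and their current rates are revealed. A time-sharing policy that does not know the delivery rates either is within $O(L^2)$. The allowance is unnecessary over long horizons when requests are Poisson and each request rate is at least the corresponding delivery rate. In general it is necessary: without it the ratio can be $\Omega(N^{1/4})$. By contrast, the Whittle index evaluated at the exact current rates has an unbounded ratio already for two services.

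**Index Terms:** Service placement, network edge, time-varying demand, competitive analysis, Whittle index policy, broadcast scheduling

## I. Introduction

Edge servers reduce latency by hosting services close to customers. A server has room for only some of the services on offer, so its operator must keep deciding which ones to host. Demand does not stand still meanwhile: services become popular, fade, and return.

Xiong, Singh and Li [1] modeled this decision as the control of $N$ request queues, of which $K$ can be served at once. They derived a Whittle index policy for known Poisson rates. Observing that rates are usually unknown and may vary with time, they proposed algorithms that learn the index. Their guarantees, and those of the follow-up [2], assume constant rates and measure how well the Whittle policy is learned. They leave open what can be achieved when demand does vary.

Worst-case scheduling theory suggests a pessimistic answer. Hosting a service helps all of its waiting customers at once, as in broadcast scheduling. There, every online algorithm has a competitive ratio polynomial in the number of pages [7], [8], and the known positive results give the algorithm a faster server than its benchmark [9]–[11]. This leads to our question: *with the same server as the benchmark, how much latency must be lost by not knowing how demand will change?*

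### Main Results

We keep the exponential delivery times of [1], with fixed rates, and allow any request sequence. The benchmark is the optimal cost with foreknowledge of the requests, plus the cost of one waiting request per service. Let $L=\Theta(\log(2N/K))$.

Our main result determines the best ratio up to a factor $O(\log L)$. With known delivery rates, a new policy called Gated-$c\mu$ has ratio $O(L\log L)$ (Theorem 1). No online policy has ratio $o(L)$ (Theorem 3). The upper bound does not depend on the horizon, the number of requests, the weights or the delivery rates, and it needs no limit on how fast demand changes. Without knowledge of the delivery rates we obtain $O(L^2)$ using time-sharing (Theorem 2).

Two structural facts explain why the polynomial lower bounds do not apply. Observing deliveries is worth at most one waiting request per service. Moreover, a policy that ignores deliveries can give up a $1/L$ fraction of its capacity at a constant-factor loss. Combined with a known scheduling algorithm [11], these facts give $O(L^2)$. Reaching $O(L\log L)$ takes a new policy and a new analysis.

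Two examples complete the picture. The allowance cannot be removed in general (Proposition 4). Perfect estimates of the current rates do not make the Whittle policy competitive (Proposition 5).

Section II gives the model and Section III the structural facts. Section IV states the policies and theorems, and Section V proves the theorems. Section VI contains the examples, Section VII reviews earlier work, and Section VIII concludes. Supporting proofs are in the Appendix.

## II. System Model

There are $N$ services and $K<N$ slots. Service $i$ has a delivery rate $\mu_i>0$ and a weight $c_i>0$. The system starts empty and runs on $[0,T]$. A *request sequence* $\sigma$ is a finite list of requests $j$, numbered in order of arrival, each with a service $i(j)$ and an arrival time $r_j$. It is fixed in advance, or drawn independently of the delivery times and of the policy.

A policy chooses $A_i(t)\in[0,1]$ with $\sum_iA_i(t)\le K$. The value $1$ means that service $i$ is placed, and fractional values represent time-sharing. Placements can be changed at any time without cost.

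Each request for service $i$ needs an independent exponential amount of placement time with mean $1/\mu_i$. All waiting requests for $i$ progress together at rate $A_i(t)$. As in [1], their number $S_i(t)$ therefore falls by one at rate $\mu_iS_i(t)A_i(t)$. The cost of a policy $\pi$ is the expected weighted latency
$$C_\pi(\sigma)=\mathbb E\int_0^T\sum_ic_iS_i(t)\,dt .$$

Policies may randomize and may observe deliveries as they occur. A policy is *online* if it learns of each request only on arrival. Let $\mathrm{OPT}(\sigma)$ be the infimum of the cost over policies that know $\sigma$ and all $\mu_i$ in advance, but not the realized delivery times. Our benchmark is
$$\mathrm{OPT}^+(\sigma)=\mathrm{OPT}(\sigma)+T\sum_ic_i .$$

From now on, $L$ is the smallest power of two with $L\ge4\ln(2N/K)$, so $L\ge 4$. We set
$$\varepsilon=1/L,\qquad J=1+\log_2L .$$
All implicit constants are absolute. Trajectories are right-continuous and vanish before time $0$. Integrals without limits run over $[0,T]$ in time and over $(0,\infty)$ in the level variables $\zeta,\eta$.

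## III. Open-Loop Placement and Spare Capacity

This section replaces the benchmark by a deterministic schedule that leaves capacity unused. Fix $\sigma$. The propositions are proved in Appendix A.

### A. Open-Loop Allocations

An *allocation* is a bounded measurable function $a:[0,T]\to[0,\infty)^N$. It is *feasible* if $a_i\le1$ and $\sum_ia_i\le K$. Its *backlog* and cost are
$$x_i^a(t)=c_i\sum_{j:\,i(j)=i,\ r_j\le t}\exp\Big(-\mu_i\int_{r_j}^ta_i\Big),\qquad X^a=\sum_ix^a_i,\qquad F(a)=\int X^a\,dt .$$
If a feasible $a$ is followed regardless of deliveries, then $x_i^a=c_i\,\mathbb ES_i$ and the cost is $F(a)$. Let $F^*$ be the infimum of $F$ over feasible allocations.

For feasible $a$ and $b$ we have
$$\int\sum_ia_ix_i^a\,dt\le F(b).\tag{1}$$
Indeed, request $j$ contributes at most $c_i(1-e^{-\mu_i(T-r_j)})/\mu_i$ to the left side, and at least that much to the right side.

**Proposition 1.** *For any policy, the allocation $\bar a(t)=\mathbb EA(t)$ satisfies $x_i^{\bar a}(t)\le c_i(\mathbb ES_i(t)+1)$ for all $i$ and $t$. In particular, $F^*\le\mathrm{OPT}^+(\sigma)$.*

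### B. Two Sources of Spare Capacity

The first source is uniform in time.

**Proposition 2.** *There is an allocation $b$ with $b_i\le1-\varepsilon$, $\sum_ib_i\le(1-\varepsilon)K$ and $F(b)\le2F^*$.*

Fix such a $b$ for the rest of the paper, and put $z_i^b=\mu_ix_i^b$.

The second source comes from skipping the first part of the service that $b$ gives after each surge of requests. For $m\in\{1,2,4,\dots\}$, let $x_i^{(m)}$ be the backlog under $b_i(1-\kappa_{i,m})$, where
$$\kappa_{i,m}(t)=\mathbf 1\{x_i^{(m)}(t)<e^mx_i^b(t)\}.$$
Thus $\ln(x_i^{(m)}/x_i^b)$ stays in $[0,m]$. It grows at rate $\mu_ib_i$ until it reaches $m$, and arrivals can only reduce it. Define
$$\kappa_i=\sum_{m\in\{1,2,4,\dots,L\}}\frac{\kappa_{i,m}}m\le2,\qquad \tilde b_i=b_i\Big(1-\frac{\kappa_i}J\Big).$$

**Proposition 3.** *(a) For all $i$ and $t$, $x_i^{\tilde b}(t)\le e\,x_i^b(t)$.*

*(b) There are functions $\omega_i(\eta,t)\ge0$ with*
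$$\int\omega_i(\eta,t)^2\,\frac{d\eta}\eta\le49\,(\kappa_i(t)+\varepsilon)$$
*and the following property. If $z_i^b\le\eta$ at two times $t_0<t_1$, and the jumps of $z_i^b$ in $(t_0,t_1]$ total at least $2\eta$, then*
$$\int_{t_0}^{t_1}\mu_ib_i(t)\,\omega_i(\eta,t)\,dt\ge\frac14 .$$

## IV. Online Placement Policies

### A. Gated-$c\mu$

The policy stores two numbers per service, a backlog $x_i$ and a gate $y_i$. Both start at zero and jump by $c_i$ at each request for $i$. Between requests,
$$\dot x_i=-\mu_iA_ix_i,\qquad \dot y_i=-\mu_iy_i^2/P,\tag{2}$$
where $P$ is a common price. Write $X=\sum_ix_i$, $Y=\sum_iy_i$ and $z_i=\mu_iy_i$.

*1) The price.* For a level $\zeta>0$, define
$$V(\zeta)=\sum_i\frac1{\mu_i}\ln^+\frac{\mu_ix_i}\zeta,\qquad n(\zeta)=\sum_i\frac{\mathbf 1\{z_i>\zeta\}}{\mu_i},\qquad M(\zeta)=4\Big(\sum_{k\ge0}4^k\,n(16^k\zeta/4)^2\Big)^{1/2}.$$
Here $V(\zeta)$ is the placement time needed to bring every $\mu_ix_i$ down to $\zeta$. The function $M(\zeta)$ bounds the part of that work which the gates hold back. Let
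$$g(q,M)=\max\{0,\min\{q,\,2(q-M)\}\},\qquad p=\int g(V(\zeta),M(\zeta))\,d\zeta,$$
$$\ell^2=2\int\zeta\,n(\zeta)^2\,d\zeta=\sum_{i,i'}\frac{\min(z_i,z_{i'})^2}{\mu_i\mu_{i'}} .$$
Since $\int V\,d\zeta=X$, the quantity $p$ measures the backlog that the gates do not account for. The price is
$$P=\frac1K\max\Big\{\frac p{\gamma J},\ \frac\ell{400}\Big\},\qquad\gamma=10^7.\tag{3}$$

*2) The placement rule.* Put $\delta=1/(16L)$ and $\Delta=\delta/(400K\max_i\mu_i)$.

> **Algorithm 1: Gated-$c\mu$**
>
> From the first request onward, update $x$, $y$ and $P$ by (2) and (3). Immediately after each request, and at each multiple of $\Delta$:
>
> 1. Call service $i$ *eligible* if $x_i\ge2y_i$.
> 2. Place the $K$ eligible services with the largest $\mu_ix_i$, or all of them if there are fewer than $K$.

The policy never time-shares and does not observe deliveries. Hence $x=x^A$, and its cost is $F(A)$. Likewise $y=x^v$ for the possibly infeasible allocation $v_i=y_i/P$.

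*3) Competitive ratio.*

**Theorem 1.** *For all $K<N$, all weights, all known delivery rates, all $T$ and all request sequences $\sigma$, Gated-$c\mu$ has cost at most $O(L\log L)\cdot\mathrm{OPT}^+(\sigma)$.*

*Proof sketch.* At each level $\zeta$, a potential measures how far the policy is behind $\tilde b$, and it ignores any lag below $M(\zeta)$. Spare capacity reduces the potential at a rate proportional to $p$. The main loss occurs when $M$ falls. An $L^2$ estimate across levels shows that the spare capacity of Proposition 3 pays for this loss. The spare capacity of Proposition 2 then bounds $\int p\,dt$, and hence the cost.

**Remark 1.** With fluid arrivals at a constant rate $\lambda_i$ and a constant price, the gate settles at $y_i/c_i=\sqrt{\lambda_iP/(c_i\mu_i)}$. This is the queue length $s$ at which $c_i\mu_is^2/\lambda_i$, the large-queue form of the Whittle index, equals $P$. So thresholds of Whittle's type decide which services may be placed, and the $c\mu$ order [17] decides which of them go first. No request rate is estimated.

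**Remark 2.** Estimates with $(1-\varepsilon)\mu_i\le\hat\mu_i\le\mu_i$ suffice for Theorem 1. The backlog computed with $\hat\mu$ dominates the true one. Also, the feasible allocation $b/(1-\varepsilon)$ shows that $F^*$ at most doubles when $\mu$ is replaced by $\hat\mu$.

### B. Unknown Delivery Rates

The next policy is a weighted, capped form of Latest Arrival Processor Sharing (LAPS) [11]–[13]. Let $U=\sum_ic_iS_i$ and $\beta=\varepsilon/2$. Lay the waiting requests on a line in order of arrival, giving request $j$ length $c_{i(j)}$. Let $\bar c_j$ be the length of its part within the last $\beta U$ of the line. When $U>0$, set
$$A_i=\min\Big\{1,\ \frac K{\beta U}\sum_{j:\,i(j)=i}\bar c_j\Big\}.\tag{4}$$

**Theorem 2.** *The time-sharing policy (4), which uses neither request rates nor delivery rates, has cost at most $16L^2\cdot\mathrm{OPT}^+(\sigma)$ on every instance.*

### C. A Lower Bound

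**Theorem 3.** *Let $N\ge4K$, $m=\lfloor\log_2(N/K)\rfloor-1$ and $c_i=\mu_i=1$. There is a horizon $T\ge2$ with the following property. For every online policy $\pi$, there are Poisson requests with piecewise constant rates $\lambda_i(t)\ge1$ such that*
$$\mathbb E\,C_\pi(\sigma)\ge\frac m{33}\,\mathbb E\,\mathrm{OPT}^+(\sigma).$$
*This holds even if $\pi$ is told the current rates.*

**Corollary 1.** *Consider Poisson requests with arbitrary integrable rates $\lambda_i(t)\ge\mu_i$, known $\mu_i$, $T\ge2/\min_i\mu_i$ and $N\ge4K$. The best worst-case value of $\mathbb E\,C_\pi/\mathbb E\,\mathrm{OPT}$ over online policies, with no allowance, lies between $\Omega(L)$ and $O(L\log L)$.*

*Proof.* Even a service that is always placed has $\mathbb ES_i(t)\ge1-e^{-\mu_it}$. Hence $T\sum_ic_i\le2\,\mathbb E\,\mathrm{OPT}$. Now apply Theorems 1 and 3. ∎

## V. Proofs of Main Results

For the upper bounds we may assume that the first request arrives at time $0$. The lemmas below are proved in Appendix B.

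### A. Preliminary Results

The first lemma records what Algorithm 1 maintains.

**Lemma 1.** *Equations (2) and (3) have a unique solution, with $P>0$ and $x_i\ge y_i$. Moreover:*

*(a) $\int M\,d\zeta\le19Y$. Between requests, $\int M^2d\zeta$ decreases at rate $\frac{256}3\ell^2/P$.*

*(b) If $\nu(\zeta)$ is the number of placed services with $\mu_ix_i>\zeta$, then*
$$\int_{\{\zeta:\,\nu(\zeta)<K\}}(V-M)^+d\zeta\le\sum_iA_ix_i+\delta X .$$

The next lemma is a covering form of the rank-based accounting in [11], [12]. Given an allocation $a$, say that request $j$ *lags* at time $t\ge r_j$ if $\int_{r_j}^ta_{i(j)}<\int_{r_j}^tb_{i(j)}$.

**Lemma 2.** *Let $u_j(t)\ge0$ vanish before $r_j$ and be nonincreasing from $r_j$ on. Let $\alpha_j(t)\ge0$ satisfy $\sum_{j:\,i(j)=i}\alpha_j\le a_i$ for every $i$. Then*
$$\int\sum_{j\text{ lags}}\alpha_j\sum_{k\le j}u_k\;dt\le(1-\varepsilon)K\int\sum_ku_k\;dt .$$

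It implies that the gates are low on average.

**Lemma 3.** $\int Y\,dt\le2F(b)+2K\int P\,dt$.

Let $s=K-\sum_i\tilde b_i$ be the spare capacity, and let $B=\sum_ib_i(\kappa_i+\varepsilon)$. Since $s\ge\varepsilon K+\sum_ib_i\kappa_i/J$, we have
$$\varepsilon K\le s\le K,\qquad B\le\min\{3K,\ Js\}.\tag{5}$$
The core of the proof is a pair of inequalities between
$$G=\int p\,s\,dt\qquad\text{and}\qquad\Lambda=\int\frac{\ell^2}P\,dt .$$
The first quantity is the value of the spare capacity. The second measures the total fall of $M^2$. Both are finite.

**Lemma 4.** $G\le3\gamma JK\,F(b)+2K\delta\,F(A)+86\Lambda$.

**Lemma 5.** $\Lambda\le2\cdot10^4K\,F(b)+G/250$.

### B. Competitive Analysis

**Proof of Theorem 1.** Since $86/250<1/2$, Lemmas 4 and 5 give
$$G\le O(J)\,K\,F(b)+4K\delta F(A).\tag{6}$$
We have $V\le g(V,M)+M$, so $X\le p+19Y$ by Lemma 1(a). Lemma 3 then gives
$$F(A)\le\int p\,dt+38F(b)+38K\int P\,dt .$$
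By (5), $\int p\,dt\le LG/K$. Considering which term attains the maximum in (3), we get
$$K\int P\,dt\le\frac1{\gamma J}\int p\,dt+\frac\Lambda{400^2K}.$$
Substituting these bounds, Lemma 5 and then (6) yields
$$F(A)\le\frac{2LG}K+43F(b)\le O(LJ)\,F(b)+8L\delta F(A).$$
Since $8L\delta=1/2$, we conclude that $F(A)\le O(LJ)F(b)$. Propositions 1 and 2 give $F(b)\le2\,\mathrm{OPT}^+(\sigma)$. ∎

**Proof of Theorem 2.** Fix the amount of placement time that each request needs, and run both (4) and $b$ on these amounts. Let $U^b$ be the waiting weight under $b$. Let $U^1$ be the waiting weight under (4) at services with $A_i=1$. A request is counted in $U^1$ only while it progresses at the largest possible rate, so $\int U^1dt\le\int U^bdt$.

Apply Lemma 2 to the realized allocation $A$, with $u_j=c_{i(j)}\mathbf 1\{j\text{ is waiting}\}$. Take $\alpha_j=K\bar c_j/(\beta U)$ if $j$ is waiting and $A_{i(j)}<1$, and $\alpha_j=0$ otherwise.

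If $\bar c_j>0$, then $\sum_{k\le j}u_k\ge(1-\beta)U$. A waiting request that does not lag is also waiting under $b$. So the lagging requests at services with $A_i<1$ have total $\bar c$-weight at least $\beta U-U^b-U^1$. Therefore
$$(1-\beta)K\int\Big(U-\frac{U^b+U^1}\beta\Big)dt\le(1-\varepsilon)K\int U\,dt .$$
With $\beta=\varepsilon/2$ this gives $\int U\,dt\le8L^2\int U^bdt$. Take expectations and use $F(b)\le2\,\mathrm{OPT}^+(\sigma)$. ∎

### C. Analysis of the Lower Bound

**Proof of Theorem 3.** *The demand.* Form $2^{m+1}$ disjoint groups of $K$ services. Divide time into $R$ rounds of length $D=\sum_{h=1}^mh\ln2$, so that $T=RD$.

At the start of round $r$, choose one *hot* group for each $h=1,\dots,m$. If $r\le2^h$, take a group not used before. Otherwise, choose uniformly among the groups that were hot in round $r-2^h$ and have not been hot since.

By induction, there are $m-h+1$ such candidates, and the $m$ chosen groups are distinct. Fewer than $2^{m+1}$ groups are ever used. Continue the choices beyond round $R$, so that every hot group has a return time.

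A service has request rate $1+Q/D$ while its group is hot, and rate $1$ otherwise. We let $Q\to\infty$ with $R$ fixed.

*The benchmark.* In round $r+1$, place the hot groups of round $r$ one after another. Give time $h\ln2$ to the group that returns after $2^h$ rounds.

The requests from the background rate $1$ cost at most $NT^2$. Leaving them aside, the mean queue at the end of a hot round is at most $2Q$, by induction. A hot service then costs at most $2QD$ in its hot round and at most $2QD$ in the next. Until it returns, it costs at most a further $2Q2^{-h}\cdot2^hD$. Thus
$$\mathbb E\,\mathrm{OPT}^+\le6QKDmR+o(Q).\tag{7}$$

*The online cost.* Condition on the requests and rates, and apply Proposition 1. This gives $C_\pi\ge F(\bar a)-NT$, where $\bar a(t)$ depends only on the requests and rates up to time $t$. Let $a_\Gamma$ be the average of $\bar a_i$ over group $\Gamma$. Then $\sum_\Gamma a_\Gamma\le1$.

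Fix $r\le R':=R-2^m$ and $h$. For each of the $m-h+1$ groups of round $r$ that are candidates in round $r+2^h$, put
$$\xi_\Gamma=\exp\Big(-\int a_\Gamma\Big),$$
where the integral is over rounds $r,\dots,r+2^h-1$. Let $\xi_{r,h}$ be this value for the group that is chosen. The choice is uniform given the past, so
$$\mathbb E\sum_\Gamma\xi_\Gamma=(m-h+1)\,\mathbb E\,\xi_{r,h}.$$

With probability $1-o(1)$, every hot service receives at least $(1-o(1))Q$ requests in each of its hot rounds. On that event, consider the requests made to $\Gamma$ in round $r$. By Jensen's inequality, they contribute at least $(1-o(1))QK\xi_\Gamma2^{h-1}D$ to $F(\bar a)$ during rounds $r+2^{h-1},\dots,r+2^h-1$. No contribution is counted twice, and $\xi_\Gamma\le1$. Hence
$$\mathbb E\,C_\pi\ge\frac{QKD}2\,\mathbb E\sum_{r\le R'}\sum_{h=1}^m(m-h+1)\,2^h\xi_{r,h}-o(Q).$$

Each $\xi_{r,h}$ is computed over the interval between two consecutive hot rounds of one group. These intervals are disjoint for each group, so $\prod_{r,h}\xi_{r,h}\ge e^{-RD}$. Since $\prod_h2^h=e^D$, the $R'm$ terms of the double sum have product at least $(m!)^{R'}e^{-2^mD}$.

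By the AM–GM inequality and $(m!)^{1/m}\ge m/e$, the double sum is at least
$$R'm\cdot\frac me\cdot e^{-2^mD/(R'm)}.$$
Compare this with (7), taking first $R$ and then $Q$ large. The resulting lower bound on the ratio tends to $m/(12e)>m/33$. Some realization of the rates therefore satisfies the theorem. ∎

## VI. Two Examples

Both examples have $K=1$ and $c_i=\mu_i=1$. They are analyzed in Appendix C.

### A. The Allowance Is Necessary

When most services receive only one or two requests, the classical obstruction from broadcast scheduling [7], [8] reappears.

**Proposition 4.** *For infinitely many $N$ there is a horizon on which every online policy $\pi$ has a request sequence with $C_\pi(\sigma)\ge\Omega(N^{1/4})\,\mathrm{OPT}(\sigma)$.*

### B. Tracking the Whittle Index Is Not Enough

Let $Z$ be Poisson with mean $\rho=\lambda/\mu$. Put $q_R=\mathbb P(Z=R\mid Z\ge R)$ and $m_R=\mathbb E[Z\mid Z\ge R]$. With unit weights, the index formula of [1, Propositions 2 and 4] at queue length $R$ reads
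$$I_\rho(R)=\frac{m_{R+1}-m_R}{q_{R+1}-q_R}.$$
The *plug-in Whittle policy* places the service with the largest $I_{\lambda_i(t)/\mu_i}(S_i(t))$. This is how the index rule would behave if rates were estimated instantly and without error.

**Proposition 5.** *For $N=2$ and Poisson requests with piecewise constant rates $\lambda_i(t)\ge1$, the ratio $\mathbb E\,C_\pi/\mathbb E\,\mathrm{OPT}^+$ of the plug-in Whittle policy is unbounded.*

## VII. Related Work

**Service Placement.** The queueing model is due to [1], and [2] studies Q-learning of its Whittle index. Competitive algorithms exist for other placement models [18], [19]. There the difficulty comes from reconfiguration costs, whereas here it comes from requests that remain in the queue. To our knowledge, no sub-polynomial ratio without resource augmentation was known for the present model under arbitrary demand.

**Restless Bandits.** Whittle's policy [3] is asymptotically optimal under a global attractor condition [4], [5]. Asymptotically optimal policies are also known for fully heterogeneous arms [6]. These results concern time-homogeneous dynamics, with a budget proportional to the number of arms. Our bounds hold for every $K$ and $N$, and the benchmark follows the changes in demand.

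**Online Scheduling.** For average response time in broadcast scheduling with $N$ pages at unit speed, the lower bounds are $\Omega(N)$ for deterministic algorithms [7] and $\Omega(\sqrt N)$ for randomized ones [8]. Constant ratios are possible at speed $4+\epsilon$ [9] and at speed $1+\epsilon$ [10]. Related work on more general feasibility constraints also uses extra speed [14], [15].

The closest algorithmic result is by Bansal, Krishnaswamy and Nagarajan [11]. They show that a broadcast version of LAPS [12] is $O(1/\epsilon^2)$-competitive for fractional schedules at speed $1+\epsilon$; see also [13]. Policy (4) and its pathwise analysis adapt their work. The new part of Theorem 2 is the removal of the extra speed through Propositions 1 and 2. Lemma 4 starts from the standard idea of a quadratic potential in the lag behind the optimum [16]. The gates, the truncation of the potential at $M$, and the estimate in Lemma 5 are what improve $L^2$ to $L\log L$.

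## VIII. Conclusion

With exponential delivery times of fixed, known rates, and up to one waiting request per service, not knowing future demand costs a factor between $\Omega(L)$ and $O(L\log L)$, where $L=\Theta(\log(2N/K))$. Better estimates of the current rates cannot remove this loss.

The factor $\log L$ between the bounds remains open, as does the best ratio when nothing is known about the delivery rates. The constants in Theorem 1 are large, so it improves on Theorem 2 only asymptotically. We have not treated switching costs or time-varying delivery rates.

## Appendix

### A. Proofs for Section III

**Proof of Proposition 1.** Fix a service and drop its index. Let $H(k)=\sum_{l=1}^k1/l$. Define piecewise linear functions on $[0,\infty)$ by
$$\varphi(H(k))=k+1,\qquad\tau(H(k))=H(k+1),\qquad k=0,1,\dots$$
On $[H(k),H(k+1)]$ their slopes are $k+1$ and $(k+1)/(k+2)$. Hence both are increasing and convex, $\varphi'\le\varphi$, and $\varphi\circ\tau=\varphi+1$.

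Let $h(t)=\mathbb E\,H(S(t))$. A delivery lowers $H(S)$ by $1/S$ and occurs at rate $\mu SA$. So between requests,
$$\dot h=-\mu\,\mathbb E[A\,\mathbf 1\{S>0\}]\ge-\mu\bar a,\qquad\text{and hence}\qquad\frac d{dt}\varphi(h)\ge-\mu\bar a\,\varphi(h).$$
At a request, $h$ becomes $\mathbb E\,\tau(H(S))\ge\tau(h)$, so $\varphi(h)$ rises by at least $1$.

The function $x^{\bar a}/c$ obeys the same relations with equality, and it starts lower. By Jensen's inequality,
$$x^{\bar a}/c\le\varphi(h)\le\mathbb E\,\varphi(H(S))=\mathbb ES+1.\qquad∎$$

**Proof of Proposition 2.** For a feasible $a$, let $b_i=(1-2\varepsilon)a_i+\varepsilon K/N$. The two capacity bounds are immediate.

Put $w=2N/K$. For a request to service $i$ at time $r$, let $I(a)=\int_r^T\exp(-\mu_i\int_r^ta_i)\,dt$. Since $a_i\le1$,
$$\int_0^{T-r}e^{-\mu_it/w}dt\le w\int_0^{T-r}e^{-\mu_it}dt\le w\,I(a).$$
Hölder's inequality gives
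$$I(b)\le I(a)^{1-2\varepsilon}(w\,I(a))^{2\varepsilon}\le\sqrt e\,I(a).$$
Thus $F(b)\le\sqrt e\,F(a)$. Since $\sqrt e<2$, it suffices to take $a$ close enough to optimal. ∎

**Proof of Proposition 3.** Fix a service and drop its index. Write $z=z^b$ and $z^{(m)}=\mu x^{(m)}$.

(a) The allocation $\tilde b$ is a convex combination of $b$ and the $J$ allocations $b(1-\kappa_m)$ with $m\le L$. The latter have weights $1/(mJ)$. The map $a\mapsto x^a(t)$ is a sum of exponentials of linear functions, so it is log-convex. Therefore
$$x^{\tilde b}\le x^b\exp\Big(\sum_m\frac m{mJ}\Big)=e\,x^b .$$

(b) Define
$$\omega(\eta,t)=\kappa_1\frac z\eta\,\mathbf 1\{z<e\eta\}+\sum_{m\in\{1,2,4,\dots\}}\frac{\kappa_m}m\,\mathbf 1\{\eta\le z\le e^{2m}\eta\}.$$
If every $\kappa_m(t)$ is zero, then $\omega=0$. Otherwise, let $m_0$ be the least $m$ with $\kappa_m(t)=1$. By the triangle inequality, the norm of $\omega(\cdot,t)$ in $L^2(d\eta/\eta)$ is at most
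$$\kappa_1\frac e{\sqrt2}+\sum_{m\in\{m_0,2m_0,\dots\}}\sqrt{\frac2m}\le\frac7{\sqrt{m_0}} .$$
We have $1/m_0\le\kappa$ if $m_0\le L$, and $1/m_0\le\varepsilon$ otherwise. This proves the norm bound.

Now let $t_0,t_1$ be as in the statement. Let $\eta e^u$ be the maximum of $z$ on $[t_0,t_1]$, attained at time $t^*$.

*Case $u<1$.* The difference $d=ez-z^{(1)}$ lies in $[0,(e-1)z]$. It jumps by $e-1$ times each jump of $z$, and otherwise $\dot d=-e\kappa_1\mu bz$. Hence
$$e\int_{t_0}^{t_1}\kappa_1\mu bz\,dt\ge(e-1)(2\eta-\eta).$$
So the first term of $\omega$ contributes at least $1-1/e>1/4$.

*Case $u\ge1$.* Choose a power of two $m$ with $m\le u<2m$. Let $[t',t'']\subset(t_0,t_1]$ be the excursion of $z$ above $\eta$ that contains $t^*$. Then $z(t'-)\le\eta$ and $z(t'')=\eta$, and $\eta\le z\le e^{2m}\eta$ on the excursion.

Let $k_1$ and $k_2$ be the integrals of $\mu b\kappa_m$ over $[t',t^*]$ and $[t^*,t'']$. It suffices to show that $k_1+k_2\ge m/4$.

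If $\kappa_m=1$ throughout $[t^*,t'']$, then $k_2\ge u\ge m$, because $z$ falls by a factor $e^u$ there.

Otherwise, $z^{(m)}/z$ reaches $e^m$ in $[t^*,t'']$. Separating the requests that arrived before $t'$ from the later ones gives
$$z^{(m)}(t^*)\le e^m\eta+e^{k_1}z(t^*)\le2e^{k_1}z(t^*).$$
On $[t^*,t'']$ the ratio $z^{(m)}/z$ grows by a factor of at most $e^{k_2}$. Thus $e^m\le2e^{k_1+k_2}$, and $k_1+k_2\ge m-\ln2\ge m/4$. ∎

### B. Proofs for Section V

**Proof of Lemma 1.** Consider two gate vectors $y,y'$, with corresponding functions $n,n'$ and $M,M'$. We have $\int|n-n'|\,d\zeta\le\|y-y'\|_1$. The triangle inequality gives
$$\int|M-M'|\,d\zeta\le4\sum_{k\ge0}2^k\frac4{16^k}\|y-y'\|_1\le19\|y-y'\|_1 .$$
Taking $y'=0$ proves the first claim of (a).

Similarly $\int|V-V'|\,d\zeta\le\|x-x'\|_1$, and $g$ and $\ell$ are Lipschitz. So $P$ is Lipschitz in $(x,y)$. Since $y_i\le\ell\le400KP$, the gate $y_i$ decays at exponential rate at most $400K\mu_i$. Thus $P$ stays positive, and (2) has a unique solution.

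Between two decision times, each $x_i$ and each $y_i$ falls by a factor of at most $e^\delta\le2$. A placed service starts the step with $x_i\ge2y_i$. An unplaced service has constant $x_i$. Requests raise $x_i$ and $y_i$ equally. Hence $x_i\ge y_i$ at all times.

For the rest of (a), note that
$$\int M^2d\zeta=\frac{256}3\int n^2d\zeta=\frac{256}3\sum_{i,i'}\frac{\min(z_i,z_{i'})}{\mu_i\mu_{i'}} .$$
Between requests, each $z_i$ solves $\dot z=-z^2/P$, and so does the minimum of any two of them. This gives the stated rate.

For (b), fix $\zeta$ with $\nu(\zeta)<K$, and split the services into three classes.

- A service that was ineligible at the last decision has $x_i\le4y_i$. By the Cauchy–Schwarz inequality, these services contribute to $V(\zeta)$ at most
$$\int_{\zeta/4}^\infty n(u)\frac{du}u\le\ln16\sum_{k\ge0}n(16^k\zeta/4)\le\frac{\ln16\,\sqrt{4/3}}4\,M(\zeta)\le M(\zeta).$$
- If service $i$ was eligible but not placed, then $K$ services were placed ahead of it. One of them now has $\mu_{i'}x_{i'}\le\zeta$, so $\mu_ix_i\le e^\delta\zeta$. Service $i$ contributes at most $\delta\,\mathbf 1\{\mu_ix_i>\zeta\}/\mu_i$, whose integral over $\zeta$ is $\delta x_i$.
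- A placed service contributes $\mu_i^{-1}\ln^+(\mu_ix_i/\zeta)$, whose integral over $\zeta$ is $x_i$.

Adding these bounds proves (b). ∎

**Proof of Lemma 2.** Put $U=\sum_ku_k$ and $\pi_j=\sum_{k\le j}u_k$. Then $\pi_j(t)\le U(t')$ for all $t'\in[r_j,t]$.

Fix a service $i$ and a number $h>0$. Let $E$ be the set of times at which some lagging request $j$ for $i$ has $\pi_j>h$. We claim that
$$\int_Ea_i\,dt\le\int_{\{U>h\}}b_i\,dt .$$

Suppose $E$ is nonempty, and let $t_1=\sup E$. There are finitely many requests, so a single request $j$ witnesses membership in $E$ along a sequence of times converging to $t_1$. Then $U>h$ on $[r_j,t_1)$, and $\int_{r_j}^{t_1}a_i\le\int_{r_j}^{t_1}b_i$.

Repeat this step with $E\cap[0,r_j)$. Each new witness arrives strictly earlier, so the process stops. It yields disjoint intervals that cover all but finitely many points of $E$, which proves the claim.

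Finally, the sum of $\alpha_j\mathbf 1\{\pi_j>h\}$ over the lagging requests for $i$ is at most $a_i\mathbf 1_E$. Integrate over $h$, sum over $i$, and use $\sum_ib_i\le(1-\varepsilon)K$. ∎

**Proof of Lemma 3.** Apply Lemma 2 with $a=v$. Let $u_j$ be the term of request $j$ in $y=x^v$, and let $\alpha_j=u_j/P$.

Let $Y_0$ be the sum of $u_j$ over lagging requests. A request that does not lag has $u_j$ at most its term in $x^b$, so $Y\le Y_0+X^b$. Also
$$\sum_{j\text{ lags}}u_j\sum_{k\le j}u_k\ge\frac{Y_0^2}2 .$$
Lemma 2 therefore gives $\int Y_0^2/(2P)\,dt\le K\int Y\,dt$. Since $Y_0\le Y_0^2/(4KP)+KP$, we obtain
$$\int Y\,dt\le F(b)+\frac12\int Y\,dt+K\int P\,dt.\qquad∎$$

**Proof of Lemma 4.** *Step 1: a comparison backlog.* Let $x^\circ$ be the backlog of the allocation
$$a_i^\circ=\tilde b_i+v_i\,\mathbf 1\{y_i<e\,x_i^b\}.$$
Proposition 3(a) gives $x_i^\circ\le e\,x_i^b$. So whenever $x_i^\circ>y_i$ we have $a_i^\circ\ge v_i$, and the ratio $x_i^\circ/y_i$ cannot increase. It follows that $x_i^\circ\le y_i\le x_i$ at all times. Moreover,
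$$\sum_ia_i^\circ\le K-s+\frac{eX^b}P.\tag{8}$$

*Step 2: its work above each level.* View a request for $i$ at time $r$ as a continuum of particles $w\in(0,c_i]$. Stack particle $w$ at height $x_i^\circ(r-)+w$, and remove it when $x_i^\circ$ falls below that height. Simultaneous requests are stacked one after another. At any time, the particles present fill $(0,x_i^\circ]$.

Give the particle the label $d=\mu_i(x_i(r-)+w)$, which is at least $\mu_i$ times its height. Let $V^\circ(\zeta)$ be the integral of $\mathbf 1\{d>\zeta\}/d$ over all particles present. It has three properties.

- Its integral is $\int V^\circ d\zeta=\sum_ix_i^\circ\le eX^b$.
- At a request, $V^\circ(\zeta)$ and $V(\zeta)$ have the same jump.
- Between requests, $V^\circ(\zeta)$ falls at rate at most $\sum_ia_i^\circ$. This is because particles leave stack $i$ at rate $\mu_ia_i^\circ x_i^\circ$, with labels at least $\mu_ix_i^\circ$.

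Since $V(\zeta)$ falls at rate $\nu(\zeta)$, the lag $Q=V-V^\circ$ is Lipschitz in time, starts at $0$, and satisfies
$$\dot Q(\zeta)\le\sum_ia_i^\circ-\nu(\zeta).\tag{9}$$
Put $p^\circ=\int g(Q,M)\,d\zeta$. The function $g$ is nondecreasing and 2-Lipschitz in its first argument, so
$$p-2eX^b\le p^\circ\le p.\tag{10}$$

*Step 3: the potential.* Define
$$\psi(q,M)=\begin{cases}0,&q\le M,\\(q-M)^2,&M\le q\le2M,\\q^2/2-M^2,&q\ge2M.\end{cases}$$
Then $\psi\ge0$, $\partial_q\psi=g$ and $-2M\le\partial_M\psi\le0$.

For fixed $\zeta$, the value $M(\zeta)$ is a step function of time. It can only rise at requests and only fall between them. A rise does not increase $\psi(Q,M)$. A fall increases $\psi(Q,M)$ by at most the fall in $M^2$. By Lemma 1(a), these falls total at most $86\Lambda$ after integration over $\zeta$.

The potential $\int\psi(Q,M)\,d\zeta$ starts at zero and is nonnegative at time $T$. By (8) and (9),
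$$0\le-\int p^\circ s\,dt+e\int\frac{p^\circ X^b}P\,dt+\iint g(Q,M)\,(K-\nu)\,d\zeta\,dt+86\Lambda .$$

We bound the first three terms in turn.

- By (5) and (10), $\int p^\circ s\,dt\ge G-2eK\,F(b)$.
- Since $p^\circ\le p\le\gamma JKP$, the second term is at most $e\gamma JK\,F(b)$.
- Since $g(Q,M)\le2(V-M)^+$, Lemma 1(b) and (1) bound the third term by $2K(F(b)+\delta F(A))$.

The lemma follows because $e\gamma J+2e+2\le3\gamma J$. ∎

**Proof of Lemma 5.** Change the clock to $\theta=\int_0^tdt'/P$, and extend all trajectories by zero to $\theta<0$. Integrals in $\theta$ run over the image of $[0,T]$. Between requests $dz_i/d\theta=-z_i^2$, and
$$\Lambda=2\iint\zeta\,n(\zeta,\theta)^2\,d\zeta\,d\theta .$$

Over a clock interval of length $h$, the flow maps $z$ to $z/(1+hz)$. This map is increasing, 1-Lipschitz and bounded by $1/h$. So if $z_i(\theta)>\zeta$, the jumps of $z_i$ in the *window* $(\theta-2/\zeta,\theta]$ total at least $\zeta/2$. The function $z_i^b$ has the same jumps.

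Put $\eta=\zeta/4$. Split $n=n_1+n_2+n_3$ by sorting the services with $z_i(\theta)>\zeta$ into three types:

1. $z_i^b>\eta$ at the end of the window;
2. $z_i^b>\eta$ at its start, but not at its end;
3. $z_i^b\le\eta$ at both ends.

*Type 1.* Since $n$ is nonincreasing in $\zeta$, we have $\zeta n(\zeta)\le\ell$. Also $\int n_1\,d\zeta\le4X^b$. Thus
$$\iint\zeta n_1^2\,d\zeta\,d\theta\le4\int\frac\ell P\,X^b\,dt\le1600K\,F(b).$$

*Type 2.* If $i$ and $i'$ are both of type 2, then $w_{ii'}=\min(z_i^b,z_{i'}^b)$ reaches $\eta$ from above within the window. Let $N_{ii'}(\eta)$ count such downcrossings over the whole horizon. Each one lies in the window for a set of $\theta$ of measure at most $2/\zeta$. Hence
$$\iint\zeta n_2^2\,d\zeta\,d\theta\le8\sum_{i,i'}\frac1{\mu_i\mu_{i'}}\int N_{ii'}(\eta)\,d\eta .$$
The last integral is the total decrease of $w_{ii'}$, which is at most $\int(\mu_ib_i+\mu_{i'}b_{i'})w_{ii'}\,dt$. Since $\sum_{i'}w_{ii'}/\mu_{i'}\le X^b$, the right side is at most $16K\,F(b)$.

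*Type 3.* Let $f(\zeta,\theta)=P\sum_ib_i\,\omega_i(\zeta/4,\cdot)$. Apply Proposition 3(b) to each service of type 3, and use $dt=P\,d\theta$. This gives
$$n_3(\zeta,\theta)\le4\int_{\theta-2/\zeta}^\theta f(\zeta,\theta')\,d\theta' .$$
By the Cauchy–Schwarz inequality and Fubini's theorem, $\int n_3^2\,d\theta\le64\zeta^{-2}\int f^2d\theta$.

A second use of Cauchy–Schwarz, with $\sum_ib_i\le K$ and the norm bound in Proposition 3(b), gives $\int f^2\,d\zeta/\zeta\le49KP^2B$. Therefore
$$\iint\zeta n_3^2\,d\zeta\,d\theta\le3136K\int PB\,dt .$$

*Combining the types.* Since $n^2\le3(n_1^2+n_2^2+n_3^2)$,
$$\Lambda\le9696K\,F(b)+\int18816\,KPB\,dt .$$
We bound the integrand using (5).

- If $P=\ell/(400K)$, then $B\le3K$ makes it at most $56448K^2P\le\ell^2/(2P)$.
- If $P=p/(\gamma JK)$, then $B\le Js$ makes it at most $18816\,ps/\gamma$.

Thus $\Lambda\le9696K\,F(b)+\Lambda/2+18816\,G/\gamma$. Rearranging with $\gamma=10^7$ proves the lemma. ∎

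### C. Proofs for Section VI

**Proof of Proposition 4.** We adapt the construction of [7], [8]. Let $n$ be an even cube, $t_0=5n/2$, $T=t_0+n^{4/3}$ and $N=2n+n^{4/3}$. The requests are as follows.

- At time $0$, each of $2n$ services receives one request.
- At time $n$, a uniformly random half of them receive a second request.
- At each time $t_0+1,\dots,T$, a new service receives one request.

Let $W=\sum_iH(S_i)$, with $H$ as in the proof of Proposition 1. Since $S_i\le2$, we have $W\le\sum_iS_i\le\frac43W$.

We can write $W$ as the sum of its upward jumps, minus the time spent serving nonempty queues, plus a martingale $Z$. The predictable quadratic variation of $Z$ grows at rate at most $1$. By Doob's inequality, $Z^*=\sup_{t\le T}|Z(t)|$ has mean at most $2\sqrt T$.

Under an online policy, let $e_0$ be the expected number of queues emptied before time $n$. Then $e_0\le n$. A second request adds $1$ to $W$ at an empty queue and $1/2$ otherwise. Hence
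$$\mathbb EW(n)=\frac{5n}2-\frac{3e_0}4\ge\frac{7n}4 .$$
It follows that $\mathbb EW(t)\ge n/4-1$ on $[t_0,T]$. The expected cost is therefore $\Omega(n^{7/3})$.

The benchmark serves only the unrepeated services until time $n$, for as long as any of them is nonempty. Afterwards it serves any nonempty queue. Then $W(n)\le3n/2+Z^*$. For $t\ge t_0$, measure from time $n$ or from the start of the current busy period, whichever is later. This gives $W(t)\le1+3Z^*$. Thus
$$\mathrm{OPT}=O\big(n^2+n^{4/3}\sqrt T\big)=O(n^2)$$
for every choice of the random half. For some choice, the ratio is $\Omega(n^{1/3})=\Omega(N^{1/4})$. ∎

**Proof of Proposition 5.** We have $1-q_R=\rho/m_{R+1}$ and $m_{R+1}-m_R=q_R(m_{R+1}-R)$. Consequently,
$$I_\rho(R)=\frac{m_{R+1}m_{R+2}}\rho\cdot\frac{q_R}{q_{R+1}}\cdot\frac{m_{R+1}-R}{m_{R+2}-R-1}.$$

Given $Z\ge R$, the variable $Z-R$ takes the value $l$ with probability proportional to $\rho^l/((R+1)\cdots(R+l))$. This law decreases in likelihood ratio order as $R$ grows. So $q_R$ increases from $e^{-\rho}$, and $m_R-R$ decreases from $\rho$. Since also $m_{R+1}\le m_{R+2}$, the last fraction lies in $[1,2]$. Therefore
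$$\frac{e^{-\rho}R^2}\rho\le I_\rho(R)\le\frac{2(R+2+\rho)^2}\rho .$$

Let $T=1+\frac14\ln Q$ and $\lambda_2\equiv Q$. Let $\lambda_1=Q$ on $[0,1)$ and $\lambda_1=1$ afterwards. As $Q\to\infty$, the following hold with probability $1-o(1)$.

- At least $Q^{3/4}/3$ requests for service 1 from $[0,1)$ need more than $T$ units of placement time, since their number is Poisson with mean $Q^{3/4}/e$.
- Service 2 receives at most $2QT$ requests.

On this event, throughout $[1,T]$, service 1 has index $\Omega(Q^{3/2})$ and service 2 has index $O(QT^2)$. So service 2 is never placed in that interval, and the expected cost is at least $(1-o(1))Q(T-1)^2/2$.

Sharing the slot equally costs at most $2$ per request in expectation, so $\mathbb E\,\mathrm{OPT}^+=O(QT)$. The ratio is $\Omega(\ln Q)$, which is unbounded. ∎
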